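# How Far Merge Distances Can Fall in Centroid-Linkage Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Merge distances in centroid-linkage hierarchical agglomerative clustering can decrease. We determine by how much. In an exact run they never fall by more than a factor of $\sqrt2$. In a $(1+\epsilon)$-approximate run on $n$ points, with $\epsilon>0$ small and the dimension unrestricted, the worst-case factor lies between $\Omega(n^{1/\lambda})$ and $O(n^{1/\lambda'})$, where both $\lambda$ and $\lambda'$ equal $2\log_2(1/\epsilon)-2\log_2\log_2(1/\epsilon)+O(1)$. In $\mathbb R^d$, with $d$ large, $n$ unrestricted and $0<\epsilon\le 1/2$, the worst-case factor is $2^{\Theta(\sqrt{d\log d}+d\log L/L)}$, where $L=\log_2(2/\epsilon)$.

Our examples also show that an approximate run need not be an exact run for any slightly perturbed linkage function. The heap-based algorithm of Bateni et al. does have this stronger property, provided its nearest-neighbor queries meet their guarantee. When its overall approximation factor is a constant below 2, its merge distances therefore fall by only a constant factor.

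## 1 Introduction

Centroid-linkage hierarchical agglomerative clustering (HAC) builds a binary tree, called a dendrogram, over $n$ points in Euclidean space. Starting from singletons, it keeps joining the two clusters whose centroids are nearest. Fast algorithms relax this rule. A run is *$c$-approximate* if every merge is at most $c$ times as long as the shortest one available. Bateni, Dhulipala, Fletcher, Gowda, Hershkowitz, Jayaram and Łącki [4] compute such a run in time roughly $n^{1+O(1/c^2)}$.

A recurring difficulty in their work is that a new centroid can be closer to a third cluster than any two clusters were before. They give two examples on three points. In one, an exact merge shrinks the minimum distance by a factor of $2/\sqrt3$. In the other, an approximate merge makes it arbitrarily small. The second example needs $c\ge2$.

These decreases matter for two reasons. Nearest-neighbor data structures usually need a lower bound on distances. Also, a node that is lower than one of its descendants, known as an *inversion*, makes it unclear how to cut the dendrogram at a threshold. In the experiments of [4], approximate runs with small error have about as many inversions as exact runs.

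Define the *drop* of a run as the largest ratio between the length of a merge and the length of the same or a later merge. The three-point examples leave open how large the drop can be for $1\le c<2$. In this paper we answer that question, and the answer changes abruptly as soon as $c>1$. All logarithms are to base 2 unless written $\ln$.

**Contribution 1: Polynomial Drops under Any Fixed Error.** Let
$$\epsilon_\lambda=2^{-\lambda/2}/\lambda .$$
For every integer $\lambda\ge20$ we prove two statements about $(1+\epsilon)$-approximate runs on $n$ points of unrestricted dimension.

- If $\epsilon\ge32\epsilon_\lambda$, the drop can be at least $n^{1/\lambda}/\sqrt2$ (Theorem 1).
- If $\epsilon\le\epsilon_\lambda/44$, the drop is at most $3n^{1/\lambda}$ (Theorem 2).

The worst-case exponent is thus asymptotic to $1/(2\log(1/\epsilon))$ as $\epsilon\to0$. An error of $0.16\%$ per merge already allows a drop of order $n^{1/20}$. The approximation guarantee keeps the drop bounded only if $\epsilon$ is polynomially small in $n$.

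Polynomial drops are also the worst that can happen for any fixed $c<2$. For fixed $c\ge2$, all centroids but one remain polynomially separated (Theorem 3).

**Contribution 2: The Dependence on Dimension.** For large $d$ and $0<\epsilon\le1/2$, we determine the logarithm of the worst drop in $\mathbb R^d$, over all $n$, up to an absolute constant factor (Theorem 4). For fixed $\epsilon$ the worst drop is $2^{\Theta(d)}$. As $\epsilon\to0$ it tends to $2^{\Theta(\sqrt{d\log d})}$, although at $\epsilon=0$ it is at most $\sqrt2$. So in a large fixed dimension, no positive accuracy recovers the behavior of the exact algorithm on all inputs.

**Contribution 3: A Stronger Guarantee for the Heap-Based Algorithm.** Call a run *$C$-faithful* if it is an exact run for some linkage function within a factor $C$ of centroid distance. For average linkage, the analogous notion coincides with $C$-approximation. For centroid linkage, the dendrograms of Theorem 1 require $C\ge n^{1/\lambda}/4$.

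We show that the algorithm of [4] is faithful with the same factor as its approximation guarantee. This bounds its drop whenever that factor is below 2 (Theorem 5). With exact nearest neighbors and $\epsilon=0.1$, for instance, its drop is less than $1.64$ on every input.

### 1.1 Related Work

Inversions are a classical topic. Milligan [11] and Batagelj [3] studied which linkage functions in the Lance–Williams family [10] avoid them, and Gagolewski et al. [9] treat another family. These works concern whether inversions occur, rather than their size. Monotonicity of the minimum distance is also used in approximate HAC algorithms for other linkages [1, 6].

The closest earlier results are the three-point examples of [4]. The follow-up paper [5] repeats them and identifies the oscillation of the minimum distance as an obstacle to parallel algorithms. It bounds dendrogram height in low dimension using packing arguments and the observation that a centroid moves far only when its weight grows by a constant factor. Our upper bounds use both ideas.

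We know of no earlier example with unbounded drop for any $c<2$. The bound $\sqrt2$ for exact runs is elementary and may be folklore, although we know no reference for it. A lazy heap like that of [4] appears, for exact clustering, in Müllner's generic algorithm [13].

## 2 Preliminaries

### 2.1 Runs and Drops

The input is a set of $n\ge2$ distinct points. We locate each cluster at its centroid and write $D(A,B)$ for the distance between the centroids of $A$ and $B$. A collection of points or clusters is *$r$-separated* if its pairwise distances are at least $r$.

A *run* is a sequence of $n-1$ merges. Let $\mathcal C_i$ be the clustering just before merge $i$, let $\delta_i$ be its minimum distance, and let $\ell_i$ be the distance between the two clusters that merge $i$ joins.

**Definition 1.** A run is *$c$-approximate* if $\ell_i\le c\delta_i$ for all $i$, and *exact* if this holds with $c=1$. Its *drop* is $\max_{i\le j}\ell_i/\ell_j$.

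We identify dendrogram nodes with clusters, so $|v|$ is the number of points below $v$. The *length* of an internal node is the distance between its children. Each child lies within that distance of the node. In all our examples the short merge is at the root, so the drop is also an inversion between an ancestor and a descendant.

For $p=|B|/(|A|+|B|)$, the Lance–Williams identity [10] reads
$$D(A\cup B,C)^2=(1-p)D(A,C)^2+pD(B,C)^2-p(1-p)D(A,B)^2. \tag{1}$$

### 2.2 Bursts

Consecutive merges form a *burst* if each, other than the first, involves the cluster created by the preceding merge. The empty sequence is a burst. For $1\le c<2$, set
$$\kappa_c=\max\left\{\sqrt{1+c^2},\ (1-c^2/4)^{-1/2}\right\}.$$

**Lemma 1.** Let $c<2$ and $i\le j\le n-1$. If merges $i,\dots,j-1$ of a $c$-approximate run form a burst, then $\delta_j\ge\delta_i/\kappa_c$.

*Proof.* Scale so that $\delta_i=1$, and put $\mu=\kappa_c^{-2}$. Suppose a merge of the burst joins $A$ and $B$ when the squared minimum distance is $y\ge\mu$. Name them so that every current cluster other than $A$ belongs to $\mathcal C_i$. By induction, it suffices to show $D(A\cup B,C)^2\ge\mu$ for every third cluster $C$.

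If $y\ge1$, then (1) gives the lower bound $y(1-c^2/4)\ge\mu$. Otherwise (1) gives the lower bound
$$(1-p)y+p-p(1-p)c^2y,$$
which is affine in $y\in[\mu,1]$. At $y=1$ it is at least $1-c^2/4\ge\mu$. At $y=\mu$ it is at least $\mu+p(1-(1+c^2)\mu)\ge\mu$. ∎

### 2.3 Weighted Points

Our constructions use points with positive integer weights, which stand for cluster sizes. The weights can be removed in two ways.

**Lemma 2.** Let $X$ be a $b$-separated set of points with positive integer weights.

(a) After adding coordinates, there is a $b$-separated unweighted input from which exact merges lead to $X$.

(b) In the original space, there is an unweighted input from which exact merges lead to $X$.

*Proof.* For (a), replace each point of weight $w$ by a regular simplex with $w$ vertices and side $b$, centered at the point and spanning its own new coordinates. Clusters from different simplices are at distance at least $b$. A cluster of $k$ vertices is at distance $b\sqrt{(k+1)/(2k)}\le b$ from each other vertex of its simplex. Hence it is exact to assemble the simplices in turn, one vertex at a time.

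For (b), replace the point by $w$ distinct points that have it as their centroid and lie at distance less than $b/4$ from it. An exact run completes all these groups before joining two of them. ∎

## 3 Polynomial Drops under Any Fixed Error

This section gives our main example.

**Theorem 1 (Polynomial Drop).** Let $\lambda\ge20$ and $\epsilon\ge32\epsilon_\lambda$. For every $n\ge2$ there are $n$ points in a Euclidean space and a $(1+\epsilon)$-approximate run on them whose first merge is at least $n^{1/\lambda}/\sqrt2$ times as long as its last.

### 3.1 Construction Description

Read a run backward, as a process that splits points and tries to increase their separation. A split leaves two points that are barely farther apart than the current minimum distance. One of them must therefore be split again almost at once. We arrange for the other to wait until the scale has grown by nearly $\sqrt2$. The number of points then multiplies by roughly $1/\epsilon$ for each factor $\sqrt2$ in scale.

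Set
$$\theta=1/\lambda,\qquad \rho=2\theta,\qquad t=8\cdot2^{-\lambda/2},\qquad c=1+4\theta t=1+32\epsilon_\lambda .$$
Since $\lambda\ge20$, we have $t\le1/128$ and $\lambda t\le5/32$.

**The tree.** The root has weight $n$. A node $w$ of weight $|w|\le1/t$ is a leaf. Any other node has a *light* child $w^-$ of weight $\lceil t|w|\rceil$ and a *heavy* child $w^+$ with the remaining weight. Write
$$t_w=|w^-|/|w|\in[t,2t],\qquad f(w)=|w|^{-\theta},$$
where $f$ is defined on leaves as well. The edges to heavy children partition the nodes into *heavy paths*.

**The embedding.** Take orthonormal vectors $e_\pi$, one for each heavy path $\pi$, and $e_w$, one for each internal node $w$. For an internal node $w$ on $\pi$, define the unit vector
$$u_w=\sqrt\rho\,e_\pi+\sqrt{1-\rho}\,e_w .$$
Place the root at the origin, and place the children of $w$ at
$$x_{w^+}=x_w+t_wf(w)u_w,\qquad x_{w^-}=x_w-(1-t_w)f(w)u_w .$$
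Then $x_w$ is the weighted centroid of its children, which are at distance $f(w)$. The shared component $e_\pi$ makes a heavy path drift away from all the light children it has left behind.

**The run.** Starting from the leaves, create the internal nodes in nondecreasing order of weight.

### 3.2 Construction Analysis

We first record four inequalities. Bernoulli's inequality gives $(1-t_w)^{-\theta}\le1+\theta t_w/(1-t_w)\le1+\rho t_w$. Hence
$$f(w^+)-f(w)\le\rho t_wf(w),\qquad\text{and so}\qquad f(w^+)\le cf(w). \tag{2}$$
Both children have weight at least $t|w|$, so
$$f(w)\ge t^\theta f(w^\pm). \tag{3}$$
For $p$ at or above $q$ on a heavy path, let $S(p,q)$ be the sum of $t_wf(w)$ over the nodes from $p$ down to $q$, excluding $q$. Summing (2) gives
$$\rho S(p,q)\ge f(q)-f(p). \tag{4}$$
Finally, the constant $\beta=(1-\rho)(1-2t)^2t^{2\theta}$ satisfies
$$1/\beta+\rho\le2. \tag{5}$$
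Indeed, $t^{2\theta}=64^\theta/2$, so (5) says that $(1-\theta)(1-2\theta)(1-2t)^2\,64^\theta\ge1$. Since $\ln(1-x)\ge-x/0.9$ on $[0,0.1]$, the natural logarithm of this product is at least $\theta(\ln64-(3+4\lambda t)/0.9)>0$.

**Lemma 3.** If neither of the nodes $a,b$ is an ancestor of the other, then $\|x_a-x_b\|\ge\min\{f(a),f(b)\}/c$.

*Proof.* Let $w$ be their lowest common ancestor and $\pi$ its heavy path. Say that $a$ is in the subtree of $w^+$ and $b$ in that of $w^-$.

Suppose first that $a$ lies on $\pi$. The other directions used on $\pi$ have inner product $\rho$ with $u_w$. All directions used in the subtree of $w^-$ are orthogonal to $u_w$. By (2), (4) and $f(a)\ge f(w^+)$,
$$\langle x_a-x_b,u_w\rangle=f(w)+\rho S(w^+,a)\ge\frac{f(w^+)}c+f(a)-f(w^+)\ge\frac{f(a)}c .$$

Now suppose that neither node lies on $\pi$. Let $\pi'$ be the heavy path of $a$. Its top node is a light child $y^-$, whose subtree does not contain $b$. So $x_b$ has a nonnegative $e_y$-coordinate and a zero $e_{\pi'}$-coordinate. The same two coordinates of $x_a$ are
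$$-\sqrt{1-\rho}\,(1-t_y)f(y)\qquad\text{and}\qquad\sqrt\rho\,S(y^-,a).$$
By (3) and (4), their contribution to $\|x_a-x_b\|^2$ is at least
$$\beta f(y^-)^2+\frac{(f(a)-f(y^-))^2}{\rho}\ \ge\ \frac{f(a)^2}{1/\beta+\rho}\ \ge\ \frac{f(a)^2}2 ,$$
using Cauchy–Schwarz and (5). The same argument for $b$ yields $f(b)^2/2$. It uses two different coordinates, because $a$ and $b$ lie on different heavy paths and each node has only one light child. Adding the two contributions proves the lemma. ∎

*Proof of Theorem 1.* Just before $w$ is created, every current node has weight at most $|w|$. By Lemma 3, the current nodes are $f(w)/c$-separated. The merge has length $f(w)$, so it is $c$-approximate.

Every leaf has $f\ge t^\theta$, and $t^\theta/c=8^\theta/(\sqrt2c)\ge1/\sqrt2$. Thus the leaves are $(1/\sqrt2)$-separated. Apply Lemma 2(a) with $b=1/\sqrt2$ to obtain $n$ unweighted points.

The first merge has length at least $1/\sqrt2$. Every tree node $w$ with $|w|\ge2$ is created by a merge of length at most $f(w)$. For a leaf this holds because the merges inside its simplex have length at most $1/\sqrt2\le t^\theta$. In particular, the last merge has length at most $n^{-\theta}$. ∎

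## 4 Upper Bounds in Unrestricted Dimension

We now show that the accuracy in Theorem 1 is optimal up to a constant factor.

**Theorem 2 (Matching Upper Bound).** Let $\lambda\ge20$ be an integer and $0\le\epsilon\le\epsilon_\lambda/44$. Every $(1+\epsilon)$-approximate run on $n$ points has drop at most $3n^{1/\lambda}$.

For small $\epsilon>0$, each of Theorems 1 and 2 applies with some $\lambda$ satisfying $\epsilon_\lambda=\Theta(\epsilon)$. Any such value is
$$\lambda=2\log(1/\epsilon)-2\log\log(1/\epsilon)+O(1).$$

The method also covers large approximation factors. It extends to all approximate runs, with a polynomial loss, the observation of [4] that only one centroid at a time causes very small distances.

**Theorem 3 (All Approximation Factors).** Let $c\ge1$, and consider $c$-approximate runs on 1-separated sets of $n$ points.

(a) Every clustering in such a run is $n^{-\log(2c+1)}/(6c^5)$-separated after removing at most one cluster. If $c<2$, the drop is at most $6c^6\kappa_c\,n^{\log(2c+1)}$.

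(b) Let $\gamma=\min\{c,\sqrt{1+c^2/2}\}$. If $n\ge4$ is a power of two, some such run reaches four clusters that form two disjoint pairs, each at distance at most $c^2n^{-\log\gamma}$.

Both $\log(2c+1)$ and $\log\gamma$ are $\log c+O(1)$.

### 4.1 Late Nodes

Fix a $c$-approximate run and an index $j\le n-1$. Define
$$R=\max_{i\le j}\delta_i,\qquad \sigma=\max\{\delta_i:\ i\le j\text{ and merges }i,\dots,j-1\text{ form a burst}\}.$$
The clustering $\mathcal C_j$ is $\sigma$-separated after removing at most one cluster. If $c<2$, Lemma 1 also gives
$$\max_{i\le j}\ell_i/\ell_j\le c\kappa_cR/\sigma. \tag{6}$$
It therefore suffices to bound $R/\sigma$, and we assume $\sigma<R$.

For $r\in(\sigma,R]$, let $\tau(r)$ be the last index $i\le j$ with $\delta_i\ge r$. Call a node *$r$-late* if one of the merges $\tau(r),\dots,j-1$ creates it. Such nodes exist because $\delta_j\le\sigma$. An $r$-late node is also $r'$-late for every $r'\in[r,R]$.

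**Lemma 4.** Let $r\in(\sigma,R]$.

(a) Every $r$-late node has length less than $c^2r$. All but at most one have length less than $cr$.

(b) Those children of $r$-late nodes that are not themselves $r$-late are $r$-separated.

*Proof.* Write $\tau=\tau(r)$. For $\tau<i<j$ we have $\ell_i\le c\delta_i<cr$. Since $\delta_\tau>\sigma$, merges $\tau,\dots,j-1$ do not form a burst. The first merge $i$ that breaks the burst joins two members of $\mathcal C_\tau$. So $\delta_\tau\le\ell_i<cr$, and $\ell_\tau<c^2r$. This proves (a). The nodes in (b) all belong to $\mathcal C_\tau$, which is $r$-separated. ∎

**Lemma 5.** Suppose $v_0$ is $r$-late and $c^{2m}r\le a\le R$. Then there is a downward path $v_0,\dots,v_m$ of $a$-late nodes in which $v_0,\dots,v_{m-1}$ have length less than $a$. Let $y_i$ be the sibling of $v_i$. If $2a\le R$, then for each $1\le i<m$ at least one of $y_i,y_{i+1}$ is $2a$-late.

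*Proof.* Suppose $i<m$ and $v_i$ is $c^{2i}r$-late. By Lemma 4(a), its children are at distance less than $c^{2i+2}r$. By Lemma 4(b), one of them is $c^{2i+2}r$-late, and we take it as $v_{i+1}$. For the last claim, $D(y_i,y_{i+1})\le D(y_i,v_i)+D(v_i,y_{i+1})<2a$, so Lemma 4(b) applies again. ∎

The nodes $y_1,\dots,y_m,v_m$ are pairwise disjoint clusters.

### 4.2 Counting Late Nodes

*Proof of Theorem 2.* We may assume $\epsilon=\epsilon_\lambda/44$. Put $c=1+\epsilon$, $\Gamma=\sqrt2\,e^{3/\lambda}$ and $m=\lfloor22\cdot2^{\lambda/2}\rfloor$. Since $\lambda^2+1\le2^{\lambda/2}$,
$$c^{2m}\le e^{1/\lambda},\qquad m-\lambda^2\ge21\cdot2^{\lambda/2}\ge\Gamma^\lambda .$$

We claim that, for all $r\in(\sigma,R]$, every $r$-late node $v_0$ satisfies
$$|v_0|\ge\big(R/(\Gamma r)\big)^\lambda. \tag{7}$$
We use induction on $|v_0|$. The claim is trivial if $\Gamma r\ge R$. Otherwise apply Lemma 5 with $a=e^{1/\lambda}r$. If $|v_0|\ge e|v_m|$, then (7) follows from the induction hypothesis for the $a$-late node $v_m$.

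So assume $|v_0|<e|v_m|$. Divide the indices $1,\dots,m$ into at most $\lambda$ groups according to the value of $\lfloor\lambda\ln(|v_0|/|v_i|)\rfloor$. We have
$$D(v_{i-1},v_i)\le\left(1-\frac{|v_i|}{|v_{i-1}|}\right)a\le a\ln\frac{|v_{i-1}|}{|v_i|}.$$
Within a group, every $v_i$ is therefore within $a/\lambda$ of the first one. The corresponding $y_i$ lie in a ball of radius $(1+1/\lambda)a$.

We now use the standard simplex bound (cf. [14]). The squared pairwise distances among $k$ points in a ball of radius $b$ sum to at most $k^2b^2$. So two of the points are within distance $b\sqrt{2k/(k-1)}$. Among any $\lambda+1$ nodes $y_i$ of one group, two are thus within distance
$$\sqrt2\,(1+1/\lambda)^{3/2}a<\Gamma r .$$
By Lemma 4(b), at most $\lambda$ nodes per group fail to be $\Gamma r$-late. The induction hypothesis for the other $y_i$ gives
$$|v_0|\ge(m-\lambda^2)\big(R/(\Gamma^2r)\big)^\lambda\ge\big(R/(\Gamma r)\big)^\lambda .$$

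This proves (7). Letting $r\downarrow\sigma$ gives $R/\sigma\le\Gamma n^{1/\lambda}$. The theorem follows from (6), since $c\kappa_c\Gamma<3$. ∎

*Proof of Theorem 3.* (a) Fix $r\in(\sigma,R]$ and let $r_k=2c^4(2c+1)^kr$. We claim that whenever $r_k\le R$, there are $2^k+2$ disjoint children of $r_k$-late nodes with pairwise distances less than $r_k$.

For $k=0$, take $y_1,y_2,v_2$ from Lemma 5 with $m=2$ and $a=c^4r$. Given such a family for $k$, Lemma 4 shows that at least $2^k$ of its members are $r_k$-late and have length less than $cr_k$. Replace $2^k$ of these by their children. This gives $2^{k+1}+2$ nodes with pairwise distances less than $(2c+1)r_k$, as required.

There are at most $n$ disjoint nodes, so $r_k>R$ for $k=\lceil\log n\rceil$. Letting $r\downarrow\sigma$ gives $R\le6c^5n^{\log(2c+1)}\sigma$. Both claims follow, using $R\ge1$ and (6).

(b) Let $X_1$ consist of two points at distance 1. Given an $s$-separated set $X_k$, where $s=\gamma^{k-1}$, form $X_{k+1}$ by replacing each $x$ with the two points $x\pm(cs/2)e_x$ of equal weight. Here the $e_x$ are new orthonormal directions. Siblings are at distance $cs$, and other pairs are at distance at least $s\sqrt{1+c^2/2}$. So $X_{k+1}$ is $\gamma^k$-separated.

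Merging the sibling pairs one by one is $c$-approximate, because every intermediate configuration is $s$-separated. Starting from $X_{\log n}$, the run reaches $X_2$, which consists of two pairs at distance $c$. Rescaling by $\gamma^{1-\log n}$ proves the claim. ∎

## 5 Drops in Bounded Dimension

The examples so far use a new coordinate for every split. We now restrict the dimension and allow any number of points.

**Theorem 4 (Dependence on Dimension).** There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$ and $0<\epsilon\le1/2$. Let $L=\log(2/\epsilon)$. The supremum of the drop over all $(1+\epsilon)$-approximate runs on finite subsets of $\mathbb R^d$ is
$$2^{\Theta\left(\sqrt{d\log d}\;+\;d\,\frac{\log L}{L}\right)},$$
where the implied constants are absolute.

Throughout this section $c=1+\epsilon$. Note that $L\ge2$.

### 5.1 Construction Description

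We again work backward. Splitting in random directions separates all pairs except siblings. A planar gadget then separates the siblings, raising the scale by a factor of at most $c$ per split.

**The staircase.** Let $g=1.01$, $m=\lceil\log_cg\rceil$ and $a_i=g^{i/m}$ for $0\le i\le m$. Then $a_i\le ca_{i-1}$ and $m+1\le2+0.02/\epsilon\le2^L$. Let $b_i=(1,0)$ for odd $i$ and $b_i=(0,1)$ for even $i$. Starting from $z_0=0$, define
$$z_i=z_{i-1}+\tfrac34a_ib_i,\qquad p_i=z_{i-1}-\tfrac14a_ib_i,\qquad G_i=\{p_1,\dots,p_i,z_i\}.$$
Thus $G_i$ arises from $G_{i-1}$ by splitting $z_{i-1}$ into $z_i$ and $p_i$. These are at distance $a_i$ and have weights in ratio $1:3$. We also write $p_{m+1}=z_m$.

**Lemma 6.** The set $G_i$ is $a_i$-separated, and for $i\ge1$ its points have norm at least $1/4$. Moreover, $\|p_i-p_j\|\ge|i-j|/2$ for $1\le i,j\le m+1$.

*Proof.* For $j<i\le m$,
$$z_i-p_j=a_jb_j+\tfrac34\sum_{j<l\le i}a_lb_l,\qquad p_i-p_j=a_jb_j+\tfrac34\sum_{j<l<i}a_lb_l-\tfrac14a_ib_i .$$
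The first vector has norm at least $5/4$. For $i=j+1$, the second has norm at least $\sqrt{17}/4>g$.

For all $j<i\le m+1$, the coordinates of $p_i-p_j$ sum to at least $0.74(i-j)$. Its norm is therefore at least $0.52(i-j)$, which exceeds $g$ when $i-j\ge2$. Together with $\|z_i-p_i\|=a_i$, this proves both distance claims.

Finally, $\|p_1\|\ge1/4$, and every other point of $G_i$ has coordinate sum at least $(3-g)/4>0.49$. ∎

**The levels.** Fix $k\ge1$ and set
$$J=\max\{20^4,\ \lceil\min\{k+1,L\}\rceil\}.$$
We work in $\mathbb R^q\times(\mathbb R^2)^k$, with $q$ chosen below. Start with one point of weight $(2^J4^m)^k$ at the origin. Level $j=1,\dots,k$ has scale $s_j=g^{j-1}$ and consists of two phases. Splits are performed one at a time.

1. **Branching.** In each of $J$ rounds, split every point $x$ into $x\pm\frac12s_ju_x$, with equal weights. Here $u_x$ is a unit vector in $\mathbb R^q$.
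2. **Staircases.** In $m$ further rounds, expand every "$+$" point $x$ of the last branching round. After round $i$ it has become $x+s_jG_i$, with $G_i$ placed in the $j$th plane.

**The directions.** A point present during a branching phase has a *name*. The name lists, in order, the sign taken at each branching split above the point and its staircase index in $\{1,\dots,m+1\}$ at each completed level. The index is 1 if no staircase was used.

The point's *label* is obtained by reducing the indices modulo $2^J$. So a label is a string with $2J$ bits per completed level. For each label, choose an independent uniform vector in $\{\pm1/\sqrt q\}^q$, and let $u_x$ be the vector for the label of $x$. Reusing vectors in this way keeps the number of random choices bounded as $\epsilon\to0$.

### 5.2 Construction Analysis

Call $(x,y)$ a *critical pair of level $j$* if three conditions hold:

- the two points coexist during, or at the end of, the branching phase of level $j$;
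- $x$ was created in that phase;
- $y$ is not the sibling of $x$.

We separate the critical pairs using three standard tools. Let $Z=\sum_w\alpha_w\xi_w$, where the $\xi_w$ are independent uniform signs, and put $V=\sum_w\alpha_w^2$. Let $N=(Z_1,\dots,Z_q)/\sqrt q$, where the $Z_l$ are independent copies of $Z$.

- **Lower tail** (cf. Achlioptas [2]). We have $\Pr[\|N\|^2<0.9V]\le e^{-q/600}$. Indeed, $\mathbb EZ^4\le3V^2$ gives $\mathbb Ee^{-Z^2/(30V)}\le e^{-1/30+1/600}$, and Markov's inequality applies.
- **Littlewood–Offord inequality** (Erdős [7]). If at least $J$ coefficients satisfy $|\alpha_w|\ge\alpha>0$, then $Z$ lies in any given open interval of length $2\alpha$ with probability at most $1/\sqrt J$.
- **Local lemma** ([8], in the asymmetric form of [12]). Consider finitely many events, each determined by a set of independent variables and each of probability at most $1/8$. Suppose that for each event, the events sharing a variable with it have total probability at most $1/4$. Then all the events can be avoided.

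**Lemma 7.** For some $q=O(kJ/\log J)$, the directions can be chosen so that, for every $j$, every critical pair of level $j$ is at distance at least $gs_j$.

*Proof.* Take such a pair $(x,y)$. Consider the first entry in which their names differ, and let $j'\le j$ be its level.

Suppose this entry consists of two indices that are congruent modulo $2^J$. Then $2^J\le m<2^L$, so the choice of $J$ forces $J\ge k+1$. By Lemma 6, the distance in plane $j'$ alone is at least $2^{J-1}\ge g^k\ge gs_j$. These pairs need no further attention.

For any other pair, the labels also differ at this entry. The $\mathbb R^q$-component of $x-y$ is then a sum $N=\sum_w\alpha_wu_w$ over at most $2kJ$ distinct labels, and it is determined by the labels of $x$ and $y$. A branching split of level $l$ after the divergence has coefficient $\pm s_l/2$. If the divergence is itself a branching split, that split has coefficient $\pm s_{j'}$. We define one bad event for each such pair of labels.

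*Close pairs: $j'\ge j-1$.* The bad event is $\|N\|^2<0.9V$, and it has probability at most $e^{-q/600}$.

Since $x$ was created at level $j$ and $y$ is not its sibling, the sum includes a level-$j$ split after the divergence. If the divergence is a branching split, then
$$V\ge(g^{-2}+1/4)s_j^2\ge1.23s_j^2.$$
Otherwise the points are at distance at least $gs_{j-1}=s_j$ in plane $j-1$, and $V\ge s_j^2/4$. In both cases, avoiding the bad event gives $\|x-y\|^2\ge0.9\cdot1.23s_j^2>g^2s_j^2$.

*Far pairs: $j'\le j-2$.* The bad event is $\|N\|<gs_j$. Level $j-1$ supplies at least $J$ coefficients of magnitude $s_j/(2g)$. Five open intervals of length $s_j/g$ cover $[-2s_j,2s_j]$, so $\Pr[|Z|\le2s_j]\le5/\sqrt J$. The bad event requires $|Z_l|\le2s_j$ for at least half of the coordinates. As $J\ge20^4$, its probability is at most
$$2^q(5/\sqrt J)^{q/2}\le J^{-q/8}.$$

*Avoiding the bad events.* There are at most $2^{4kJ+2}$ pairs of labels. So the far events have total probability at most $1/8$ once $q$ is a large enough multiple of $kJ/\log J$.

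The two labels of a close event of level $j$ agree on all levels before $j-1$ and have at most $4J$ further bits each. Every variable of the event extends this common prefix and belongs to level $j-1$ or $j$. A given variable therefore occurs in at most $2^{8J+3}$ close events. The close events sharing a variable with any given event have total probability at most
$$2kJ\cdot2^{8J+3}e^{-q/600}.$$
This is at most $1/8$ once $q$ is a large enough multiple of $J+\log k$. Since $\log J=O(k)$, we have $J+\log k=O(kJ/\log J)$. The local lemma completes the proof. ∎

**Lemma 8.** With the directions of Lemma 7, reversing the splits gives a $c$-approximate run on weighted points with drop at least $g^k$.

*Proof.* Assume inductively that level $j$ starts from an $s_j$-separated set. During its branching phase, every pair is an old pair, a sibling pair at distance $s_j$, or a critical pair. The set thus stays $s_j$-separated, and the splits have length $s_j$. At the end of the phase, all non-sibling pairs are at distance at least $gs_j$.

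The staircase phase changes only plane $j$, in which all points previously had coordinate zero. Descendants of non-siblings therefore stay at distance at least $gs_j$.

Now consider a sibling pair whose "$+$" point has become a copy of $s_jG_i$, with $i\ge1$. By Lemma 6, this copy is $a_is_j$-separated. Its points are at distance at least $s_j\sqrt{1+1/16}>gs_j$ from the "$-$" point. So the whole set is $a_{i-1}s_j$-separated throughout round $i$, whose splits have length $a_is_j\le ca_{i-1}s_j$. After round $m$ it is $s_{j+1}$-separated, which completes the induction.

Every reversed split is therefore $c$-approximate, and all weights are integers. The reversed run starts with a merge of length $g^k$ and ends with one of length 1. ∎

### 5.3 The Upper Bound

We use the notation of Section 4.1. Since $c\le3/2$, every child of an $r$-late node is within distance $4r$ of its parent.

Fix $r_0\in(\sigma,R]$ and an $r_0$-late node, with centroid $z$. An *$(r,b)$-family* is a set of pairwise disjoint $r$-late nodes within distance $br$ of $z$. The next two lemmas give two ways to grow such families.

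**Lemma 9.** Let $h\ge1$, $k=\lceil2\sqrt h+4h/L\rceil$ and $r_i=2^{14i}r_0$. If $r_k\le R$, there is an $(r_k,2)$-family of size at least $2^h$.

*Proof.* Let $i<k$, let $v$ be $r_i$-late, and let $p\le1/\epsilon$ be a positive integer. Apply Lemma 5 with $m=4p$ and $a=e^8r_i$. It gives $2p$ disjoint $r_{i+1}$-late descendants of $v$, all within distance $4pa\le pr_{i+1}$ of $v$.

Start from the node at $z$. For $i=0,\dots,k-1$, replace every current node by such descendants, using $p=\min\{2^{k-1-i},\lfloor1/\epsilon\rfloor\}$. The total displacement is at most $\sum_i2^{k-1-i}r_{i+1}\le2r_k$. Since $2\lfloor1/\epsilon\rfloor\ge2^{L/2}$, the logarithm of the final size is at least
$$\sum_{i=1}^k\min\{i,L/2\}\ge\frac k4\min\{k,L\}\ge h. \qquad ∎$$

For an integer $b\ge2$, call an $(r,b)$-family *dense* if it has at least $(22b)^d$ members.

**Lemma 10.** If $F$ is a dense $(r,b)$-family, there is an $(r,5b)$-family of size at least $2^{b/2}|F|$.

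*Proof.* Suppose a member of $F$ has a descendant at depth at most $b$ that is not $r$-late. Choose a highest such descendant. The descendants so chosen are distinct and lie within $5br$ of $z$. By Lemma 4(b) they are $r$-separated. Comparing volumes shows that there are at most $(10b+1)^d\le|F|/2$ of them.

Every other member of $F$ has $2^b$ descendants at depth $b$, all $r$-late and within $5br$ of $z$. Together these number at least $2^{b-1}|F|\ge2^{b/2}|F|$. ∎

We can now prove both halves of the theorem.

*Proof of Theorem 4.* For the lower bound, Lemmas 8 and 2(b) give an unweighted run with drop at least $g^k$ in dimension
$$q+2k=O\!\left(\frac{kJ}{\log J}\right)=O\!\left(\min\left\{\frac{k^2}{\log(k+1)},\ \frac{kL}{\log L}\right\}\right).$$
For $d\ge d_0$ we may thus take $k=\Omega(\max\{\sqrt{d\log d},\,d\log L/L\})$.

For the upper bound, first note that no dense $(r,b)$-family has $b\ge6d$. For such a family $2^{b/2}\ge5^d$, so Lemma 10 would give a larger dense $(r,5b)$-family. This could be repeated forever in a finite tree.

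Next, an $(r,5b)$-family is a $(5r,b)$-family as long as $5r\le R$. Starting from a dense family with parameter $b$, apply Lemma 10 a total of $\lceil2d/b\rceil$ times, multiplying $r$ by 5 each time. The size grows by a factor of at least $2^d$, so the result is dense with parameter $2b$.

Take $b_0=\lceil\min\{L,d\}\rceil$ and $h=d\log(22b_0)$. Lemma 9 supplies a dense $(r_k,b_0)$-family. At most $4d/b_0+\log(6d)$ applications of Lemma 10 then raise the parameter to at least $6d$. Since that is impossible, the scale must exceed $R$ at some point in this process. Letting $r_0\downarrow\sigma$, we obtain
$$\log(R/\sigma)=O\!\left(\sqrt h+\frac hL+\frac d{b_0}+\log d\right)=O\!\left(\sqrt{d\log d}+d\,\frac{\log L}L\right).$$
The bound on the drop follows from (6), because $c\kappa_c=O(1)$ for $c\le3/2$. ∎

## 6 Exact Runs and the Heap-Based Algorithm

In this section we identify a property that rules out large drops and show that the algorithm of [4] has it.

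**Definition 2.** A run is *$C$-faithful* if there is a function $\widetilde D$ on unordered pairs of disjoint clusters, with $D\le\widetilde D\le CD$, such that every merge minimizes $\widetilde D$ among the current pairs.

Every $C$-faithful run is $C$-approximate. The converse holds whenever $\delta_i$ is nondecreasing, as it is for average linkage. To see this, give the pair merged at step $i$ the value $C\delta_i$, and give every other pair the value $CD$.

The algorithm of [4, Algorithm 3] keeps a heap entry $(l,A,B)$ for each current cluster $A$. Here $B$ was an $\alpha$-approximate nearest neighbor of $A$ when the entry was made, and the key is $l=D(A,B)$. The algorithm repeatedly takes an entry of minimum key.

- If $B$ still exists, it merges $A$ and $B$.
- Otherwise it queries for a new neighbor $B'$. It merges $A$ and $B'$ if $D(A,B')\le(1+\epsilon)l$, and reinserts $A$ with the larger key if not.

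Each new cluster receives an entry. Coincident centroids are merged at once, which amounts to an entry of key zero.

**Theorem 5 (Faithful Runs).**

(a) An exact run on $n$ points has drop at most $\sqrt{2(n-1)/n}$. The regular simplex attains this bound.

(b) For $C<2$, a $C$-faithful run has drop at most $C\kappa_C$.

(c) If every query returns an $\alpha$-approximate nearest neighbor, then the run of the heap-based algorithm is $\alpha(1+\epsilon)$-faithful.

(d) Any $C$-faithful run that produces the dendrogram constructed for Theorem 1, in any merge order, has $C\ge n^{1/\lambda}/4$.

Parts (a), (b) and (d) rest on the following lemma.

**Lemma 11.** In a $C$-faithful run, for every $j$ there is an $i\le j$ such that merges $i,\dots,j$ form a burst and $\delta_i\ge\max_{h\le j}\ell_h/C$.

*Proof.* Let $M$ be the largest $\widetilde D$-value among merges $1,\dots,j$, and let $i$ be the last of them to attain it. Every pair in $\mathcal C_i$ has value at least $M$. Hence $\delta_i\ge M/C\ge\max_{h\le j}\ell_h/C$. Merges $i+1,\dots,j$ have values below $M$, so none of them joins two members of $\mathcal C_i$. By induction, each involves the cluster created just before it. ∎

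*Proof of Theorem 5.* (a) Fix $j$, take $i$ from Lemma 11 with $C=1$, and scale so that $\delta_i=1$. We claim that $\delta_{i+k-1}^2\ge y_k:=(k+1)/(2k)$ for $1\le k\le j-i+1$. This holds for $k=1$.

Suppose merge $i+k-1$ joins the growing cluster $A$ to $B\in\mathcal C_i$, and let $E$ be a third cluster. Exactness gives $D(A,B)\le D(A,E)$. By (1),
$$D(A\cup B,E)^2\ge(1-p)^2y_k+p\ge1-\frac1{4y_k}=y_{k+1}.$$
All other pairs are at distance at least 1, so the claim follows. Thus $\ell_j^2\ge y_{n-1}=n/(2(n-1))$, while all earlier merges have length at most 1. Assembling a regular simplex one vertex at a time gives equality.

(b) Combine Lemmas 11 and 1.

(c) Let $C=\alpha(1+\epsilon)$, and let $k_i$ be the key that triggers merge $i$. Of any two current clusters, the one with the more recent entry has key at most $\alpha$ times their distance. As in the correctness proof of [4], this gives
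$$\ell_i\le(1+\epsilon)k_i\le C\delta_i. \tag{8}$$

Put $M_i=\max_{h\le i}k_h$. We claim that just after merge $i$, every cluster other than the new one has key at least $M_i$. If $k_i=M_i$, this holds because $k_i$ was the minimum key. Otherwise $k_i<M_{i-1}=M_i$. Keys only increase on reinsertion, so by induction the triggering entry belonged to the cluster created by merge $i-1$. Merge $i$ consumes that cluster, and the claim follows.

This argument also shows that if the pair merged at step $j$ was already present at a step $i<j$, then $k_j=M_j\ge k_i$.

Set $\widetilde D=(1+\epsilon)k_i$ on the pair merged at step $i$, and $\widetilde D=CD$ on all pairs that are never merged. By (8), $D\le\widetilde D\le CD$. At step $i$, a current pair that is never merged has value at least $C\delta_i\ge(1+\epsilon)k_i$. A current pair merged at a later step $j$ has value $(1+\epsilon)k_j\ge(1+\epsilon)k_i$. Hence merge $i$ minimizes $\widetilde D$.

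(d) Use the notation of Section 3. If $n\le1/t$, then $n^\theta\le\sqrt2$ and there is nothing to prove. Otherwise apply Lemma 11 with $j=n-1$. The input is $(1/\sqrt2)$-separated, so $\delta_i\ge1/(\sqrt2C)$.

The nodes created by merges $i,\dots,n-1$ form a path ending at the root. Their children off this path belong to $\mathcal C_i$. So $\mathcal C_i$ contains either both children of the root, or one child of the root and a child of the other. The root has length $n^{-\theta}$. By (3), any child of the root that is not a singleton has length at most $t^{-\theta}n^{-\theta}\le\sqrt2n^{-\theta}$. Therefore $\delta_i\le(1+\sqrt2)n^{-\theta}$, and $C\ge n^\theta/4$. ∎

## 7 Conclusion

Exact centroid linkage is monotone up to a factor of $\sqrt2$. Any fixed error per merge allows polynomial drops in unrestricted dimension. We determined the exponent asymptotically as the error tends to zero, and we determined the dependence on dimension up to constants in the exponent. Faithfulness with a constant factor below 2 rules out such drops, and the algorithm of [4] is faithful without modification.

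Two questions remain open. One is the exact exponent for a fixed $c\in(1,2)$. The other is the joint dependence on $n$, $d$ and $\epsilon$, since the examples of Section 5 use a number of points exponential in $1/\epsilon$.
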